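# Smooth Convex Losses Cannot Improve on Ridge Regression under Label Noise, but the Hinge Loss Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsigler, Chamon, Frei and Bartlett bounded from below the margin of ridge regression on two anisotropic clusters. With label-flipping noise, their bound is capped at $V^{-1/2}$ however far apart the clusters are, where $V$ is the variance term from regression. More regularization raises the cap, but the solution then adapts to fewer directions of the covariance. We determine how far this trade-off can be improved by changing the convex loss, for Gaussian clusters with a general mean and spectrum. No convex loss with a Lipschitz derivative beats the best value of their bound by more than a constant factor, even if the ridge penalty is chosen in hindsight. In contrast, the soft-margin support vector machine trained on noisy labels attains the bound that they prove for clean labels and non-negative regularization. We also find the exact condition that separates the two behaviors. On an explicit family of problems, a convex loss reaches vanishing error if and only if its noise-averaged version has a sharp minimum.

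## 1 Introduction

The best linear classifier for two Gaussian clusters with centers $\pm\mu$ and covariance $\Sigma$ points along $\Sigma^{-1}\mu$. Tsigler et al. (2025) showed that overparameterized ridge regression finds a regularized version of this direction, an effect they call recovering the geometry. Label noise adds a term to their bound that does not improve as $\mu$ grows. They leave open whether that term is necessary and how much regularization can do about it (their Sections 6.5 and 8).

We ask these questions for all convex losses at once. The answer depends on a single local property of the loss.

### 1.1 Binary classification problem setting

The clean labels $y_1,\dots,y_n$ are independent uniform signs, and $x_i\sim\mathcal N(y_i\mu,\Sigma)$ in $\mathbb R^p$. Here $p>n$, $\mu\ne0$, and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. The observed labels are $\hat y_i=s_iy_i$, where the signs $s_i$ are independent of everything else and equal $-1$ with probability $\eta$. Unless stated otherwise, $\eta\in(0,1/2)$ is a constant.

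For a convex loss $\ell$ and $\lambda>0$, define
$$w_{\ell,\lambda}:=\arg\min_w\ \sum_{i=1}^n\ell(\hat y_ix_i^\top w)+\frac\lambda2\|w\|^2 .$$
The loss $(1-u)^2/2$ gives ridge regression, and the hinge loss $(1-u)_+$ gives the soft-margin support vector machine (SVM). We measure a classifier by its *margin*
$$M(w):=\mu^\top w/\|w\|_\Sigma,\qquad \|w\|_\Sigma^2:=w^\top\Sigma w,\qquad M(0):=0 .$$
It mispredicts the clean label of a new point with probability $\Phi(-M(w))$. Upper bounds on the margin are therefore lower bounds on the error.

### 1.2 The bound for ridge regression

For an effective regularization level $t>0$, put
$$N_t:=\sum_i\frac{\mu_i^2}{\lambda_i+t},\quad D_t^2:=\sum_i\frac{\lambda_i\mu_i^2}{(\lambda_i+t)^2},\quad V_t:=\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i+t)^2},\quad m_t:=\frac{N_t}{\sqrt{V_t}+D_t}.$$
Up to constants, $N_t,D_t,V_t$ are the quantities $N,\sqrt n\,\Diamond,V$ of Tsigler et al. (2025) at $t=\Lambda/n$.

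Their main theorem gives the following (Appendix A has the translation). For each $\delta>0$ there is a $c$ such that, if $n\ge c$, $\eta\le1/c$, $V_t\le1/c$ and $m_t\ge c$, then ridge regression with a suitable real $\lambda$ satisfies, with probability at least $1-\delta$,
$$M\ge c^{-1}m_t\quad(\eta=0),\qquad\qquad M\ge c^{-1}\big(m_t\wedge V_t^{-1/2}\big)\quad(\eta>0).\tag{1}$$
A small $t$ recovers more of the geometry, while a large $t$ raises the cap $V_t^{-1/2}$. The best value of the noisy bound is
$$m_*:=\sup_{t>0}\big(m_t\wedge V_t^{-1/2}\big).$$
We also write $\tau:=\sum_{i>4n}\lambda_i$. Every non-negative $\lambda$ covered by their theorem has $t\ge\tau/n$.

### 1.3 First result: smooth losses cannot do better

For any convex loss with a Lipschitz derivative, we prove an upper bound that has a maximum where (1) has a minimum:
$$\sup_{\lambda>0}M(w_{\ell,\lambda})\le c\,\big(m_t\vee V_t^{-1/2}\big).$$
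The level $t$ is a free parameter, unrelated to $\lambda$. Choosing it so that the two terms are equal gives the bound $c(1+m_*)$. Thus logistic regression, the squared hinge loss and every similar method are no better than tuned ridge regression. No effective rank condition is needed.

### 1.4 Second result: the hinge loss removes the cap

The SVM trained on noisy labels reaches margin $m_t/c$ for every $t\ge\tau/n$ in the range of (1). This is the bound for clean labels.

The gap between the two results is unbounded. Take $\Sigma=\operatorname{diag}(I_k,\varepsilon^2I_{p-k})$ and $\mu=e_1+e_p$, with $3\le k\le n/c$ and $p\ge cn$, and let $\varepsilon\to0$. With $t=1$, the first result keeps every smooth loss below $c\sqrt{n/k}$. With $t=p\varepsilon^2/n$, the second gives the SVM a margin of order $1/\varepsilon$, which is the order of the Bayes margin.

What matters is that $(1-\eta)\ell(a)+\eta\ell(-a)$ grows linearly on both sides of its minimizer. Theorem 5 shows that this is necessary as well as sufficient.

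### 1.5 Comparison to the regression problem

For large $\mu$, the conditions of Tsigler et al. (2025) agree with those for noisy regression (Bartlett et al., 2020; Tsigler and Bartlett, 2023). Our results attribute this agreement to smoothness.

When the clusters are far apart, a clean label is an almost noiseless linear function of $x_i$, and a flipped label is an outlier. A smooth loss reacts to these outliers as it would to dense noise. A loss with a suitable kink can reject them, as least absolute deviations does in regression.

### 1.6 Related work

Chatterji and Long (2021), Cao et al. (2021), Wang and Thrampoulidis (2022) and Hashimoto et al. (2025) give finite-sample bounds for ridge and maximum margin classifiers in this model. General convex losses have been studied in proportional asymptotics, for example by Mai and Liao (2019), Taheri et al. (2020) and Loureiro et al. (2021). Buna et al. (2026) study early stopping under label noise. Section 7 discusses the closest of these works.

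Long and Servedio (2010) constructed distributions on which random label noise defeats smooth convex potentials even with infinite data. The obstruction here is a finite-sample one, and it occurs for Gaussian clusters. Talwar (2020) proved that the hinge loss tolerates corruptions under margin conditions.

Two of our ideas have precedents. A non-differentiable loss can remove gross errors exactly (Candès and Tao, 2005; Thrampoulidis et al., 2018). Many weak features effectively replace a loss by its Moreau envelope (El Karoui et al., 2013; Shamir, 2022; Zhou et al., 2022). Lemma 9 is a non-asymptotic form of the second idea that holds for every spectrum.

### 1.7 Structure of the paper

Section 2 explains the mechanism, and Section 3 states the assumptions on the loss. The theorems are in Section 4, with proof outlines in Section 5. Section 6 derives the consequences for tuned regularization, and Section 7 compares them with earlier work. Complete proofs are in the appendices.

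### 1.8 Additional notation

Let $X$ have rows $y_ix_i^\top$. Then
$$X=\mathbf 1\mu^\top+Q,\qquad Q=Z\Sigma^{1/2},$$
where $Z$ is a standard Gaussian matrix independent of $s=(s_i)$. Put $F_\pm(u):=\ell(\pm u)$, so that the average training loss is $L(w):=\frac1n\sum_iF_{s_i}((Xw)_i)$.

We write $W:=(\Sigma+tI)^{-1}$ and let $\hat\eta$ be the fraction of flipped labels. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The constants $c,C$ depend only on the parameters named in the statement at hand, and $C$ may change between lines.

## 2 Geometric picture for convex losses

This section is informal. The optimality conditions say that
$$w_{\ell,\lambda}=X^\top\beta,\qquad-\lambda\beta_i\in\partial F_{s_i}\big((Xw_{\ell,\lambda})_i\big).\tag{2}$$
So the solution is a weighted sum of the training points. Suppose that its margin $M$ is large. Then the clean points have nearly equal scores, and so do the flipped points.

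If the loss is smooth, the weights are nearly constant within each group. They are also not small, because the flipped points keep pulling on the solution. Hence
$$d(\beta):=\operatorname{dist}\big(\beta,\operatorname{span}\{\mathbf 1,s\}\big)$$
is at most of order $\|\beta\|/M$.

Weights that are constant within each group only form averages. An average contains sampling noise in every direction of large variance. Cancelling this noise down to level $t$ requires $d(\beta)$ to be at least of order $\sqrt{V_t}\,\|\beta\|$. Both requirements can hold only if $M$ is at most of order $V_t^{-1/2}$.

At a kink the first requirement disappears. Points with almost the same score can receive very different subgradients, so the weights are free to cancel the noise.

## 3 Assumptions on the loss

**Definition 1.** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, it is differentiable at $0$ with $\ell'(0)<0$, and its subgradients at $u$ are $O(1+|u|)$. It has *modulus* $\omega$ if it is differentiable and $|\ell'(u)-\ell'(v)|\le\omega(|u-v|)$, where $\omega$ is concave and non-decreasing with $\omega(0)=0$. It is *smooth* if $\ell'$ is Lipschitz.

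The square, logistic and squared hinge losses are admissible and smooth. The growth condition excludes the exponential loss.

**Definition 2.** An admissible loss is *sharp at noise level* $\eta$ if the function $\varphi(a):=(1-\eta)\ell(a)+\eta\ell(-a)$ has a point $a_*$ at which its left derivative is negative and its right derivative is positive.

Since $\varphi'(0)<0$, such a point is positive. The hinge loss and the absolute loss $|1-u|$ are sharp at every $\eta\in(0,1/2)$, with $a_*=1$.

## 4 Main results

### 4.1 Upper bound

**Theorem 3 (Upper bound on the margin).** Fix $\delta\in(0,1)$ and $\kappa\ge1$, and let $t>0$ satisfy
$$V_t\le\kappa,\qquad\lambda_1\wedge t\le\kappa\lambda_3.\tag{3}$$

1. Let $\ell$ be admissible with modulus $\omega$. There is a $c=c(\ell,\omega,\eta,\kappa,\delta)$ such that for $n\ge c$, with probability at least $1-\delta$, for all $\lambda>0$ the margin $M=M(w_{\ell,\lambda})$ satisfies
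$$M\le c(1+m_t)\qquad\text{or}\qquad\omega(1/M)\ge\sqrt{V_t}/c .$$
For smooth $\ell$ this gives $\sup_{\lambda>0}M(w_{\ell,\lambda})\le c\,(m_t\vee V_t^{-1/2})$. For ridge regression the supremum may be taken over all real $\lambda$ for which $XX^\top+\lambda I$ is invertible.

2. Suppose also that $t\le\tau/n$, and allow $\eta=0$. There is a $c=c(\kappa,\delta)$ such that for $n\ge c$, with probability at least $1-\delta$, we have $M(w_{\ell,\lambda})\le c(1+m_t)$ for every convex $\ell:\mathbb R\to\mathbb R$ and every $\lambda>0$.

The second condition in (3) prevents one or two directions from carrying almost all of $V_t$. The bounds are uniform in $\lambda$, so they cover data-dependent tuning. They also pass to the limits as $\lambda\to0$, which include the minimum norm interpolator and the maximum margin classifier.

### 4.2 Lower bound

**Theorem 4 (Lower bound on the margin).** Let $\ell$ be sharp at noise level $\eta$, and fix $\delta\in(0,1)$. There is a $c=c(\ell,\eta,\delta)$ such that the following holds whenever $n\ge c$, $t\ge\tau/n$ and $V_t\le1/c$.

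1. If $N_t/(1+D_t)\ge c$, then for some deterministic $\lambda>0$, with probability at least $1-ce^{-n/c}$,
$$M(w_{\ell,\lambda})\ge c^{-1}N_t/(1+D_t).$$
2. If $\ell$ is the hinge loss and $m_t\ge c$, then for some deterministic $\lambda>0$, with probability at least $1-\delta$,
$$M(w_{\ell,\lambda})\ge c^{-1}m_t .$$

Part 1 gives the clean-label bound once $\mu$ is large enough that $D_t\ge1$. Part 2 gives it at every scale of $\mu$ in the range of (1). Both parts allow any constant $\eta\in(0,1/2)$.

### 4.3 An exact condition on the loss

For $p=2n$ and $k=\lfloor bn\rfloor$, consider
$$\Sigma=\operatorname{diag}(I_k,S^{-4}I_{p-k}),\qquad\mu=Re_1+S^{-1}e_p.\tag{4}$$
The first coordinate alone gives margin $R$, and the last coordinate alone gives margin $S$.

**Theorem 5 (Dichotomy).** Let $\ell$ be admissible and $\eta\in(0,1/2)$. For every sufficiently small $b>0$ there is a $c=c(\ell,\eta,b)$ such that, for $n\ge c$ and $S\ge R\ge c$, the following holds in problem (4) with probability at least $1-ce^{-n/c}$.

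1. If $\ell$ is sharp at noise level $\eta$, then $M(w_{\ell,\lambda})\ge S/c$ for some deterministic $\lambda>0$.
2. Otherwise, $M(w_{\ell,\lambda})\le2R$ for all $\lambda>0$. If $\ell$ is smooth, the same bound holds for every iterate of gradient descent on $L$ started at $0$, with step size at most the reciprocal of the Lipschitz constant of $\nabla L$.

Fix $R$ and let $S\to\infty$. The error of a sharp loss tends to zero, while that of every other admissible loss stays above $\Phi(-2R)$. A kink away from the minimizer of $\varphi$ does not help. Neither does a kink at the minimizer if one of the one-sided derivatives vanishes.

## 5 Proof outline

### 5.1 Upper bound proof sketch

Lemma 9 shows that every $w=X^\top\beta$ has training scores $(\mu^\top w)\mathbf 1+\tau\beta$, up to an error of norm $C\sqrt n\|w\|_\Sigma$. This turns (2) into $n$ perturbed copies of two scalar equations, and Lemma 11 deduces that $d(\beta)$ is small.

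Lemma 12 bounds $\mu^\top w$ in terms of $\|w\|_\Sigma$ and $d(\beta)$. It involves neither the loss nor $\lambda$, so no union bound over them is needed.

### 5.2 Lower bound proof sketch

We compare the solution with $a_*W\mu/N_t$. Sharpness makes the loss grow linearly with the deviation in $\Sigma$-norm. The flipped labels also contribute a linear term, but its slope is small when $V_t$ is small, so it is absorbed and leaves no additive error. This proves part 1 of Theorem 4.

That argument is too coarse when $D_t+\sqrt{V_t}$ is small. In this case we lower $t$ to $\tau/n$, where the tail smooths the hinge at the right scale. We then compare with a vector that already contains the sampling noise.

## 6 Effect of regularization

### 6.1 No tuning takes a smooth loss past ridge regression

**Corollary 6.** Let $\ell$ be admissible and smooth, and let $\lambda_1\le\kappa\lambda_3$. There is a $c=c(\ell,\eta,\kappa,\delta)$ such that for $n\ge c$, with probability at least $1-\delta$,
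$$\sup_{\lambda>0}M(w_{\ell,\lambda})\le c(1+m_*).$$

*Proof.* As $t$ increases, $V_t$ decreases continuously from $p/n>1$ to $0$. Let $V_{t_1}=1$. If $m_{t_1}\le1$, apply Theorem 3 at $t_1$. Otherwise, note that $m_t$ has a finite limit as $t\to\infty$, while $V_t^{-1/2}\to\infty$. So $m_t=V_t^{-1/2}\le m_*$ at some $t>t_1$, and we apply Theorem 3 there. ∎

By (1), ridge regression attains $m_*/c$ when $m_*$ is large and $\eta$ is a small constant. The corollary is therefore tight.

### 6.2 The tuned SVM is optimal among convex losses

**Corollary 7.** Let $t_0:=\tau/n>0$ and $\lambda_1\wedge t_0\le\kappa\lambda_3$. There is a $c=c(\eta,\kappa,\delta)$ with the following property. If $n\ge c$, $V_{t_0}\le1/c$ and $m_{t_0}\ge c$, then with probability at least $1-\delta$ the tuned SVM on noisy labels comes within a factor $c$ of the best margin attained by any convex loss and any $\lambda>0$, on either noisy or clean labels.

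*Proof.* Apply part 2 of Theorem 3 and part 2 of Theorem 4 at $t_0$. ∎

### 6.3 Power-law spectra

**Corollary 8.** Let $p\ge8n$, $\lambda_i=i^{-\nu}$ and $\mu_i^2=i^{q-1-\nu}$, where $\nu>1$ and $0<q<\nu$. There is a $c=c(\ell,\eta,\nu,q,\delta)$ such that for $n\ge c$, with probability at least $1-\delta$:

- a smooth admissible loss $\ell$ has error at least $\exp(-cn^{q/(1+q)})$ for all $\lambda>0$;
- the tuned SVM has error at most $\exp(-n^q/c)$;
- no convex loss has error below $\exp(-cn^q)$ for any $\lambda>0$.

*Proof.* For $t=j^{-\nu}$ with $1\le j=O(n)$, the quantities $N_t,D_t^2,m_t^2$ have order $j^q$, and $V_t$ has order $j/n$. The level $\tau/n$ corresponds to $j$ of order $n$. Apply part 1 of Theorem 3 with $j=n^{1/(1+q)}$, Theorem 4 with $j$ a small multiple of $n$, and part 2 of Theorem 3 with $t=\tau/n$. ∎

## 7 Detailed comparison with previous results

### 7.1 Comparison with (Tsigler et al., 2025)

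That paper treats the square loss, and its upper bound on the margin requires clean labels. For Gaussian clusters, Corollary 6 shows that the optimized noisy bound is tight, and that it limits every other smooth admissible loss too. Theorem 4 shows that the cap is nevertheless avoidable by a convex method. Their lower bound holds for more general distributions than ours.

### 7.2 Comparison with (Hashimoto et al., 2025)

These authors find a signal-independent term in the error of the maximum margin classifier with noisy labels, and show in a special case that it is unavoidable. Their classifier interpolates, and their noise vectors are nearly orthogonal. Theorem 3 covers the whole regularization path and does not require near orthogonality.

### 7.3 Comparison with (Mai and Liao, 2019) and (Taheri et al., 2020)

In their asymptotic settings with clean labels, least squares is optimal among convex losses. With label noise, we find that it stays optimal up to a constant among smooth losses. Among all convex losses it is suboptimal by an unbounded factor.

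### 7.4 Comparison with (Buna et al., 2026)

They prove that early-stopped logistic gradient descent attains minimax rates in $n$ for a class of decaying spectra, with constants that depend on $\mu$ and $\Sigma$. In Theorem 5, $\|\Sigma^{-1}\mu\|$ grows without bound. There the method has constant excess error at every stopping time, while the SVM has vanishing error.

## 8 Conclusions and further directions

Under constant label noise, the best margin available from a smooth convex loss has the order of the optimized noisy bound of Tsigler et al. (2025). The hinge loss attains their clean-label bound for non-negative regularization. Sharpness of the noise-averaged loss separates the two behaviors.

Our proofs assume Gaussian clusters and do not optimize the dependence on $\eta$. The penalty in Theorem 4 depends on $(\mu,\Sigma)$, and that theorem does not reproduce the gains of negative regularization. The upper bounds concern a single convex minimization and say nothing about multi-stage or non-convex methods. For gradient descent we treat only example (4), and a bound for general $(\mu,\Sigma)$ remains open.

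## Appendix A. General probabilistic results

We write w.h.p. for "with probability at least $1-Ce^{-n/C}$". W.h.p., $\hat\eta$ lies within any prescribed constant of $\eta$, and in particular $\hat\eta>\eta/2$. We condition on such an $s$ whenever $\eta>0$. The subscript $t$ is dropped when it is fixed.

We use three standard facts.

**(G1)** For a fixed positive semidefinite $B$, w.h.p. $\|ZBZ^\top-\operatorname{tr}(B)I\|\le C(n\|B\|+\sqrt n\|B\|_F)$ (Tsigler and Bartlett, 2023, Lemma 16).

**(G2)** The singular values of a standard Gaussian $j\times l$ matrix with $j\ge l$ lie within $\sqrt l+x$ of $\sqrt j$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(G3)** For a standard Gaussian vector $g$ and a matrix $B\ne0$, we have $\mathbb P(\|Bg\|^2\le\zeta\|B\|_F^2)\le\sqrt{e\zeta}$. This is Markov's inequality applied to $\mathbb E\exp(-x\|Bg\|^2/\|B\|_F^2)\le(1+2x)^{-1/2}$ at $x=1/(2\zeta)$.

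Let $H$ be the set of coordinates $i\le4n$ and $T$ the set of the remaining ones. Write $Q=Q_H+Q_T$, where each summand keeps the indicated columns and has zeros elsewhere. Put $\rho^2:=n\lambda_{4n}^2+\sum_{i\in T}\lambda_i^2$, with $\rho:=0$ if $T$ is empty. By (G1) and (G2), w.h.p., for all $w$ and $\beta$,
$$\begin{aligned}\|Q_Hw\|&\le C\sqrt n\|w\|_\Sigma,&\|Q_TQ_T^\top-\tau I\|&\le C\sqrt n\rho,\\ \|Q_T^\top\beta\|_\Sigma&\le C\rho\|\beta\|,&\|Q_T\mu\|&\le2\sqrt n\|\mu_T\|_\Sigma.\end{aligned}\tag{5}$$
The definition of $V_t$ also gives
$$\#\{i:\lambda_i>t\}\le4nV_t,\qquad\sum_{\lambda_i\le t}\lambda_i^2\le4nt^2V_t.\tag{6}$$

**Derivation of (1).** The main lower bound of Tsigler et al. (2025, Section 4.1), together with the lemmas in their Section 3, applies to Gaussian data when $\eta<1/c'$, $k<n/c'$ and
$$\Lambda:=\lambda+\sum_{i>k}\lambda_i>c'\Big(n\lambda_{k+1}+\big(n\textstyle\sum_{i>k}\lambda_i^2\big)^{1/2}\Big).$$
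At a fixed confidence level, and for $N/\Diamond$ large, it gives a margin of order at least $N/((1+\sigma_\eta N)\sqrt V+\sqrt n\Diamond)$. Here $\sigma_\eta\le1$ and $\sigma_0=0$.

Given $t$, take $k=\#\{i:\lambda_i>t/(2c')\}\le(1+2c')^2nV_t$ and choose $\lambda$ so that $\Lambda=nt$. By (6), the conditions hold when $V_t$ is small. Their lemma "Alternative form of the bounds" then converts the guarantee into (1).

## Appendix B. Proof of the upper bound

For $w=X^\top\beta$ we write
$$a:=\mu^\top w,\qquad\sigma:=\|w\|_\Sigma,\qquad\theta:=\mathbf 1^\top\beta,$$
so that $w=\theta\mu+Q^\top\beta$.

**Lemma 9 (Training scores).** W.h.p., for all $\beta\in\mathbb R^n$,
$$Xw=a\mathbf 1+\tau\beta+e,\qquad\text{with }\|e\|\le C\sqrt n\,\sigma .$$

*Proof.* If $T$ is empty, this is the first bound in (5). Otherwise we first show that $\rho\|\beta\|\le C\sigma$.

On the coordinates in $H$, the vector $\Sigma^{1/2}w$ equals $\Sigma_H(Z_H^\top\beta+\theta\Sigma_H^{-1/2}\mu_H)$. Project the vector in parentheses orthogonally to $\Sigma_H^{-1/2}\mu_H$ and apply (G2). This gives $\sigma\ge\lambda_{4n}\sqrt n\|\beta\|/2$. The claim follows unless $\|\Sigma_T\|_F$ exceeds a large multiple of $\sqrt n\lambda_{4n}$.

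In that case, let $\Pi$ project orthogonally to $\Sigma_T^{1/2}\mu_T$, and put $B:=\Sigma_T\Pi\Sigma_T$. Then $\sigma^2\ge\beta^\top Z_TBZ_T^\top\beta$, and
$$\operatorname{tr}B\ge\|\Sigma_T\|_F^2-\lambda_{4n}^2,\qquad\|B\|\le\lambda_{4n}^2,\qquad\|B\|_F\le\lambda_{4n}\|\Sigma_T\|_F .$$
So (G1) gives $\sigma^2\ge\|\Sigma_T\|_F^2\|\beta\|^2/2$, and the claim follows again.

Now
$$e=Q_Hw+(Q_TQ_T^\top-\tau I)\beta+\theta Q_T\mu .$$
We have $|\theta|\|\mu_T\|_\Sigma\le\sigma+\|Q_T^\top\beta\|_\Sigma\le C\sigma$. Hence (5) bounds each of the three terms by $C\sqrt n\sigma$. ∎

**Lemma 10 (Flipped points keep a gradient).** Let $\ell$ be admissible. Suppose that $L(w)\le L(0)$, $a=\mu^\top w>0$ and $\|Xw-a\mathbf 1\|\le a\sqrt{\eta n}/4$. Then $a\le C$. Moreover, every $\alpha\in\mathbb R^n$ with $-\alpha_i\in\partial F_{s_i}((Xw)_i)$ has $\|\alpha\|\ge\sqrt n/C$.

*Proof.* At most $\eta n/4$ coordinates of $Xw$ are below $a/2$. So at least $\eta n/4$ flipped points have $(Xw)_i\ge a/2$. By convexity, each of them has $|\alpha_i|\ge|\ell'(0)|$ and loss at least $|\ell'(0)|a/2$. The total loss is at most $n\ell(0)$, which bounds $a$. ∎

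**Lemma 11 (The weights are nearly constant on each group).** On the event of Lemma 9, the vector $\beta$ in (2) satisfies the following for all $\lambda>0$.

1. For every convex loss, $\tau\,d(\beta)\le C\sqrt n\sigma$.
2. If $\ell$ is admissible with modulus $\omega$ and $M=a/\sigma$ exceeds a large constant, then $d(\beta)\le C\omega(1/M)\|\beta\|$.

For ridge regression, part 2 holds for every real $\lambda$ at which the solution is defined.

*Proof.* Let $\beta_i^\circ$ solve $-\lambda\beta_i^\circ\in\partial F_{s_i}(a+\tau\beta_i^\circ)$. For $\tau>0$, take the minimizer of $x\mapsto\lambda\tau x^2/2+F_{s_i}(a+\tau x)$. For $\tau=0$, fix one subgradient for each sign. In both cases $\beta_i^\circ$ depends only on $s_i$, so $d(\beta)\le\|\xi\|$ for $\xi:=\beta-\beta^\circ$.

Monotonicity of the subdifferential gives $\xi_i(e_i+\tau\xi_i)\le0$. Thus $e_i+\tau\xi_i$ lies between $0$ and $e_i$. In particular $\tau|\xi_i|\le|e_i|$, which proves part 1.

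In part 2 we also get $\lambda|\xi_i|\le\omega(|e_i|)\le\omega(\sigma)(1+|e_i|/\sigma)$, by concavity. Therefore
$$\lambda\,d(\beta)\le C\sqrt n\,\omega(\sigma).\tag{7}$$
There are two cases.

If $\tau\|\beta\|\ge a\sqrt{\eta n}/8$, then part 1 gives $d(\beta)\le C\|\beta\|/M$. By concavity, $1/M\le\omega(1/M)/\omega(1)$.

Otherwise, since $M$ is large, $\|\tau\beta+e\|\le a\sqrt{\eta n}/4$. Comparing the objective at $w$ and at $0$ shows that $L(w)\le L(0)$. So Lemma 10 gives $\sigma\le C/M$ and $\lambda\|\beta\|\ge\sqrt n/C$, and (7) finishes the proof.

For ridge regression with real $\lambda$, we have $\lambda\beta=s-Xw$, that is, $(\lambda+\tau)\beta=s-a\mathbf 1-e$. Since $\|s-a\mathbf 1\|\ge a\sqrt{\eta n/2}$ and $\|e\|\le C\sqrt n\,a/M$, it follows that $d(\beta)\le C\|\beta\|/M$. ∎

**Lemma 12 (Nearly constant weights cannot recover the geometry).** Assume (3), and let $n\ge C$. With probability at least $1-\delta/2$, every $\beta\in\mathbb R^n$ satisfies
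$$\sqrt{nV}\,\|\beta\|\le CA,\qquad a\le C(1+m_t)\,tA,\qquad\text{where }A:=\sigma/t+\sqrt n\,d(\beta).$$

*Proof.* Put $K:=\Sigma W$ and $h:=W\Sigma^{1/2}\mu$. Then $\|K\|\le1$, $\|K\|_F^2=nV$ and $\|h\|=D$. Let $\Pi$ project orthogonally to $h$. Fix a two-dimensional space $\mathcal S\supseteq\operatorname{span}\{\mathbf 1,s\}$ that depends only on $s$.

*The event.* We claim that, with the stated probability, $\|ZK\|\le C\sqrt n$, $\|Zh\|\le2\sqrt nD$, and all $v\in\mathcal S$ satisfy
$$C^{-1}\sqrt{nV}\|v\|\le\|\Pi KZ^\top v\|\le\|KZ^\top v\|\le C\sqrt{nV}\|v\|,\qquad|h^\top Z^\top v|\le CD\|v\|.\tag{8}$$
The first two bounds follow from (G1) and (G2). The matrix $Z^\top$ maps an orthonormal basis of $\mathcal S$ to independent standard Gaussian vectors $g_1,g_2$. Markov's inequality therefore gives the upper bounds in (8).

For the lower bound, (3) implies $K_{11}\le2\kappa K_{33}$. Hence every orthogonal projection $P$ of corank at most two has $\|PK\|_F^2\ge\sum_{i\ge3}K_{ii}^2\ge nV/C$. Apply (G3) to $g_1$, and then to $g_2$ conditionally on $g_1$. Both $\|\Pi Kg_1\|$ and the distance from $\Pi Kg_2$ to the line through $\Pi Kg_1$ are then at least $\sqrt{nV}/C$. Their product equals the product of the two singular values of $\Pi K[g_1,g_2]$. The larger singular value is at most $C\sqrt{nV}$, so the smaller is at least $\sqrt{nV}/C$.

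*The first inequality.* Let $\beta^\circ$ be the projection of $\beta$ onto $\mathcal S$. The vector
$$W\Sigma^{1/2}w=\theta h+KZ^\top\beta$$
has norm at most $\sigma/t$. Therefore $\|\theta h+KZ^\top\beta^\circ\|\le CA$. Applying $\Pi$ and (8) gives $\sqrt{nV}\|\beta^\circ\|\le CA$. Since $V\le\kappa$, the first inequality follows.

The upper bound in (8) now gives $|\theta|D\le CA$. Also $|\theta|\sqrt V\le\sqrt{nV}\|\beta\|\le CA$. Together these give $|\theta|N\le CAm_t$.

*The second inequality.* Writing $\mu=(\Sigma+tI)W\mu$, we obtain
$$\frac at=\frac{h^\top\Sigma^{1/2}w}t+\theta N+h^\top Z^\top\beta\le CA\Big(D+m_t+\frac D{\sqrt{nV}}\Big).$$
Since $N\ge D^2$, we have $D\le m_t+\sqrt V$. If $D\le\sqrt V$, the last term in the parentheses is at most $1$. Otherwise $D^2\le\|K\|N\le\sqrt{nV}N$ bounds it by $N/D\le2m_t$. ∎

**Proof of Theorem 3.** Work on the events of Lemmas 9 and 12. By Lemma 12, it suffices to show that $\sqrt n\,d(\beta)\le C\sigma/t$ in order to conclude that $M\le C(1+m_t)$.

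In part 2 this is immediate from Lemma 11, because $\tau\ge nt$.

In part 1 we may assume that $M$ exceeds a large constant and that $\omega(1/M)<\sqrt V/c$. Then Lemmas 11 and 12 give
$$\sqrt n\,d(\beta)\le\frac Cc\sqrt{nV}\|\beta\|\le\frac{C'}c\big(\sigma/t+\sqrt n\,d(\beta)\big).$$
Taking $c\ge2C'$ proves the alternative. For a smooth loss, take $\omega$ linear and use $V^{-1/2}\ge\kappa^{-1/2}$. ∎

## Appendix C. Proof of the lower bound

Throughout this appendix, $t\ge\tau/n$ and $V$ is below a small constant. Let $k:=\#\{i:\lambda_i>t\}\le4nV$. The subscripts $0{:}k$ and $k{:}\infty$ denote the first $k$ coordinates and the remaining ones.

By (6) and the Cauchy–Schwarz inequality, $\sum_{i>k}\lambda_i\le\tau+4nt\sqrt V\le5nt$. So (G1) gives, w.h.p.,
$$\|Q_{k:\infty}\|\le C\sqrt{nt}.\tag{9}$$
Define $\mathcal R(\Delta):=|\mu^\top\Delta|+\|\Delta\|_\Sigma$ and $X_H:=\mathbf 1\mu^\top+Q_H$.

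**Lemma 13 ($\ell_1$ lower bound).** Let $I$ be the set of clean points or the set of flipped points. W.h.p., for all $\Delta\in\mathbb R^p$,
$$\mathcal R(\Delta)\le C\Big(\frac1n\|(X\Delta)_I\|_1+\sqrt t\|\Delta\|\Big).$$
The same holds with $X_H$ in place of $X$.

*Proof.* Let $g_i$ be the rows of $Z_{0:k}$. For a unit vector $(v_0,v)\in\mathbb R^{1+k}$,
$$\mathbb E|v_0+g_i^\top v|\ge|v_0|\vee\sqrt{2/\pi}\|v\|\ge1/2 .$$
Consider the supremum, over such vectors, of the deviation of $\sum_{i\in I}|v_0+g_i^\top v|$ from its mean. By symmetrization and contraction, its expectation is at most $4\sqrt{n(k+1)}$. It is also a $\sqrt n$-Lipschitz function of $Z$. Since $|I|\ge\eta n/2$, Gaussian concentration shows that w.h.p. the sum is at least $\eta n/8$ for all unit vectors.

Apply this to $(\mu^\top\Delta,\Sigma_{0:k}^{1/2}\Delta_{0:k})$. By (9), the remaining columns of $Q$ or $Q_H$ contribute at most $Cn\sqrt t\|\Delta\|$ to the $\ell_1$ norm. Finally, $\|\Delta_{k:\infty}\|_\Sigma\le\sqrt t\|\Delta\|$. ∎

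### C.1 Sharp losses

Since $\hat\eta$ is close to $\eta$, the function $\frac1n\sum_iF_{s_i}$ has left derivative at most $-1/C$ and right derivative at least $1/C$ at $a_*$. Some convex combination of these two derivatives is zero, and its coefficients are bounded away from $0$ and $1$. Let $-\alpha_i^\circ$ be the same combination of the one-sided derivatives of $F_{s_i}$ at $a_*$.

Then $\alpha^\circ$ depends only on $s$, $\mathbf 1^\top\alpha^\circ=0$ and $|\alpha_i^\circ|\le C$. At least one of $F_+,F_-$ has a kink at $a_*$. Let $I$ be the corresponding group of points. For all $u$,
$$F_{s_i}(u)-F_{s_i}(a_*)\ge-\alpha_i^\circ(u-a_*)+C^{-1}\mathbb 1\{i\in I\}\,|u-a_*| .$$
By admissibility, the left side is also at most $C(|u-a_*|+|u-a_*|^2)$.

Put $w^\circ:=a_*W\mu/N$ and $\Delta:=w_{\ell,\lambda}-w^\circ$. Then $Xw^\circ=a_*\mathbf 1+Qw^\circ$, and w.h.p. $\|Qw^\circ\|\le2\sqrt n\,a_*D/N$. Note that $D/N\le1$. Comparing the objective at $w_{\ell,\lambda}$ and at $w^\circ$ gives
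$$\frac{\|(X\Delta)_I\|_1}{Cn}-\frac{\alpha^{\circ\top}Q\Delta}n+\frac\lambda nw^{\circ\top}\Delta+\frac\lambda{2n}\|\Delta\|^2\le C\frac DN.\tag{10}$$

We bound the first three terms from below.

- By Lemma 13, the first is at least $\mathcal R(\Delta)/C_1-C\sqrt t\|\Delta\|$, for a constant $C_1$.
- For any fixed $\zeta>0$, w.h.p. $\|Z_{0:k}^\top\alpha^\circ\|\le(\sqrt k+\zeta\sqrt n)\|\alpha^\circ\|$. Take $\zeta$ and $V$ small and use (9). The second term is then at least $-\mathcal R(\Delta)/(4C_1)-C\sqrt t\|\Delta\|$.
- Since $tw^\circ=a_*\mu/N-\Sigma w^\circ$, we have $|w^{\circ\top}\Delta|\le a_*(1+D)\mathcal R(\Delta)/(tN)$. The third term is therefore at least $-\mathcal R(\Delta)/(4C_1)$ if we choose
$$\lambda:=\frac{ntN}{4C_1a_*(1+D)}.$$

Finally, $C\sqrt t\|\Delta\|-\lambda\|\Delta\|^2/(2n)\le C'nt/\lambda$. So (10) yields $\mathcal R(\Delta)\le C(1+D)/N$. When $N/(1+D)$ is large, this gives $\mu^\top w_{\ell,\lambda}\ge a_*/2$ and $\|w_{\ell,\lambda}\|_\Sigma\le C(1+D)/N$. This proves part 1 of Theorem 4. ∎

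### C.2 The hinge loss at the implicit regularization level

**Lemma 14.** Let $\ell$ be the hinge loss, $t=\tau/n>0$ and $\epsilon:=D+\sqrt V$. There are constants $\epsilon_0,C$, depending on $\eta$ and $\delta$, such that the following holds. If $n\ge C$, $\epsilon\le\epsilon_0$ and $m_t\ge C$, then $M(w_{\ell,\lambda})\ge m_t/C$ with probability at least $1-\delta$, where
$$\lambda:=\tau\gamma,\qquad\gamma:=\frac1{2(1-\eta)}+\frac{1-2\eta}4N .$$

*Proof.* **The optimality conditions.** Put $\alpha:=\lambda\beta\in[-1,1]^n$, and define
$$v:=\gamma w_{\ell,\lambda}=X^\top\alpha/\tau,\qquad\tilde v:=X_H^\top\alpha/\tau .$$
By (6), $\lambda_i\le t$ for $i>n$. Hence $\rho\le2t\sqrt{nV}$ and $\|\mu_T\|_\Sigma\le2tD$. We have
$$XX^\top=X_HX_H^\top+Q_TQ_T^\top+\mathbf 1(Q_T\mu)^\top+Q_T\mu\mathbf 1^\top .$$
So (5) gives
$$Xv=X_H\tilde v+\alpha+f,\qquad\|f\|\le C\sqrt n\,\epsilon,\qquad\mathcal R(v-\tilde v)\le C\epsilon.\tag{11}$$
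Let $\operatorname{clip}$ denote the projection onto $[0,1]$, and put $\psi_\pm(x):=\pm\operatorname{clip}(\gamma\mp x)$. Both functions are non-increasing and 1-Lipschitz. For the hinge loss, (2) says exactly that
$$\alpha_i=\psi_{s_i}\big((X_H\tilde v+f)_i\big).$$

**A reference point.** Let $\bar\psi:=(1-\hat\eta)\psi_++\hat\eta\psi_-$. At $x=(1-2\eta)N/4$,
$$\bar\psi(x)\ge\frac{1-\hat\eta}{2(1-\eta)}-\hat\eta\ge\frac xN .$$
At the larger point $x=\gamma-\eta/4$, we have $\bar\psi(x)\le\eta/4-\hat\eta/2<0$. So some $x_0$ between these two points solves $x_0=N\bar\psi(x_0)$. It satisfies
$$x_0\ge\frac{1-2\eta}4N,\qquad\frac\eta4\le\gamma-x_0\le\frac1{2(1-\eta)}<1.\tag{12}$$
Define $\alpha_i^\circ:=\psi_{s_i}(x_0)$ and
$$v^\circ:=\frac1nWX_H^\top\alpha^\circ=\bar\psi(x_0)W\mu+\frac1nWQ_H^\top\alpha^\circ .$$
The vector $\alpha^\circ$ is independent of $Q$. The last term therefore has expected squared $\Sigma$-norm at most $V$, and its inner product with $\mu$ is centered with variance at most $D^2/n$. By Markov's inequality, with probability at least $1-\delta/2$,
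$$\|v^\circ\|_\Sigma+|\mu^\top v^\circ-x_0|\le C\epsilon.\tag{13}$$

**Comparison.** Put $\Delta:=\tilde v-v^\circ$ and $r:=X_H\tilde v+f-x_0\mathbf 1$. By (5), (11) and (13), $r=X_H\Delta+f'$ with $\|f'\|\le C\sqrt n\epsilon$.

The definitions of $\tilde v$ and $v^\circ$ give $t\Delta=X_H^\top(\alpha-\alpha^\circ)/n+\Sigma v^\circ$. Take the inner product with $\Delta$, and write $J:=(\alpha^\circ-\alpha)^\top r/n$. Then
$$t\|\Delta\|^2+J=v^{\circ\top}\Sigma\Delta+(\alpha^\circ-\alpha)^\top f'/n .$$
Since $\psi_\pm$ are non-increasing and 1-Lipschitz, $(\alpha_i^\circ-\alpha_i)r_i\ge(\alpha_i^\circ-\alpha_i)^2$ for every $i$. The last term above is thus at most $C\epsilon\sqrt J$, and
$$t\|\Delta\|^2+J\le CY,\qquad Y:=\epsilon\mathcal R(\Delta)+\epsilon^2 .$$

Let $I$ be the set of clean points. By (12), each $i\in I$ has $(\alpha_i^\circ-\alpha_i)r_i\ge r_i^2\wedge(|r_i|/C)$. Hence $\|r_I\|_1/n\le\sqrt J+CJ$. Lemma 13 for $X_H$ now gives
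$$\mathcal R(\Delta)\le C(\sqrt Y+Y+\epsilon).$$
For small $\epsilon_0$, this forces $\mathcal R(\Delta)\le C\epsilon$.

Together with (11)–(13), we obtain $\|v\|_\Sigma\le C\epsilon$ and $\mu^\top v\ge(1-2\eta)N/4-C\epsilon$. Since $m_t=N/\epsilon$ is large, the lemma follows. ∎

### C.3 Putting the two cases together

We first check that lowering $t$ loses little. The following is a form of the monotonicity lemma in Section 6.1 of Tsigler et al. (2025):
$$m_t\le2m_{t'}+2D_{t'}\qquad\text{for }t'\le t.\tag{14}$$
The coordinates with $\lambda_i\le t'$ contribute at most $2t'N_{t'}/t$ to $N_t$. By the Cauchy–Schwarz inequality, the others contribute at most
$$D_t\Big(\sum_{\lambda_i>t'}\mu_i^2/\lambda_i\Big)^{1/2}\le2D_tD_{t'} .$$
Since $t(\sqrt{V_t}+D_t)$ is non-decreasing in $t$, inequality (14) follows.

Now take $\epsilon_0\le1$ small enough for Lemma 14, and small enough that part 1 of Theorem 4 applies whenever $V\le\epsilon_0^2$.

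If $D_t+\sqrt{V_t}\ge\epsilon_0$, then $N_t/(1+D_t)\ge\epsilon_0m_t/2$, and part 1 suffices.

Otherwise, decrease $t$ continuously to the first $t'$ at which $D_{t'}+\sqrt{V_{t'}}=\epsilon_0$ or $t'=\tau/n$. This $t'$ is positive, because $V_t\to p/n>1$ as $t\to0$. By (14), $m_{t'}\ge m_t/2-1$. Apply part 1 at $t'$ in the first case and Lemma 14 in the second. This proves part 2 of Theorem 4. ∎

## Appendix D. Proof of the dichotomy

**Part 1.** In (4) we have $\tau=0$. Take $t=C_0S^{-4}$ for a large constant $C_0$. Then
$$V_t\le b+2/C_0^2,\qquad N_t\ge S^2/(1+C_0),\qquad D_t\le2S .$$
Part 1 of Theorem 4 gives the claim.

For part 2 we need a substitute for smoothness. We write $\bar\alpha:=\mathbf 1^\top\alpha/n$.

**Lemma 15.** Let $\ell$ be admissible and not sharp at noise level $\eta$. For all $A_0,\zeta>0$ there is a $\zeta'>0$ with the following property. Suppose that $0\le a\le A_0$, that $-\alpha_i\in\partial F_{s_i}(u_i)$ for all $i$, and that
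$$\|u-a\mathbf 1\|\le\zeta'\sqrt n,\qquad|\bar\alpha|\le\zeta',\qquad|\hat\eta-\eta|\le\zeta' .$$
Then $d(\alpha)\le\zeta\sqrt n$.

*Proof.* Otherwise there is a sequence of counterexamples with $\zeta'\to0$. In each, draw $i$ uniformly from $\{1,\dots,n\}$. Since $|\alpha_i|\le C(1+|u_i-a|)$, the variables $\alpha_i^2$ are uniformly integrable.

Along a subsequence, $a\to a_\infty$, and $(s_i,\alpha_i)$ converges in law, together with its second moments, to a pair $(s_\infty,\alpha_\infty)$. The graph of a subdifferential is closed, so
$$-\alpha_\infty\in\partial F_{s_\infty}(a_\infty),\qquad\mathbb E\alpha_\infty=0,\qquad\mathbb P(s_\infty=-1)=\eta .$$
Thus $0\in\partial\varphi(a_\infty)$.

As $\ell$ is not sharp, $0$ is an endpoint of this interval. That endpoint is the mean of the corresponding endpoints of $\partial F_{s_\infty}(a_\infty)$. So $-\alpha_\infty$ equals the corresponding endpoint almost surely, and is a function of $s_\infty$. Hence $d(\alpha)^2/n=\mathbb E\operatorname{Var}(\alpha_i\mid s_i)\to0$, a contradiction. ∎

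**Part 2.** Every vector $w$ in the statement has a subgradient $g\in\partial L(w)$ with
$$L(0)-L(w)\ge\tfrac12\|g\|\,\|w\|.\tag{15}$$
For $w_{\ell,\lambda}$, take $g=-\lambda w/n$ and use convexity. For gradient descent, each step lowers $L$ by at least half the product of the step length and the gradient norm. Gradient norms are non-increasing for a smooth convex function at these step sizes, so summing over the steps gives (15).

Let $Z'$ consist of columns $2,\dots,k$ of $Z$. By (G2), w.h.p. $\|Z\|\le3\sqrt n$ and $\|Z'^\top v\|\ge\sqrt k\|v\|/2$ for all $v\in\operatorname{span}\{\mathbf 1,s\}$.

Suppose that $M(w)>2R$, and put $a=\mu^\top w$, $\sigma=\|w\|_\Sigma$ and $u=Xw$. Then $\|u-a\mathbf 1\|\le3\sqrt n\,a/(2R)$. Write $g=-X^\top\alpha/n$ with $-\alpha_i\in\partial F_{s_i}(u_i)$. For large $R$, Lemma 10 and admissibility give
$$a\le C,\qquad\sqrt n/C\le\|\alpha\|\le C\sqrt n,$$
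with $C$ independent of $R$ and $S$.

We claim that $\|g\|\ge1/C$. We may assume that $\|g\|\le1$. The first coordinate of $-g$ is $R\bar\alpha+(Z^\top\alpha)_1/n$, so $|\bar\alpha|\le C/R$. For any fixed $\zeta>0$ and all large $R$, Lemma 15 then gives $d(\alpha)\le\zeta\sqrt n$. Coordinates $2,\dots,k$ of $g$ yield
$$\|g\|\ge\frac{\|Z'^\top\alpha\|}n\ge\frac{\sqrt k\,(\|\alpha\|-d(\alpha))}{2n}-\frac{3d(\alpha)}{\sqrt n}\ge\frac{\sqrt b}C,$$
provided that $\zeta$ is a small multiple of $\sqrt b$. This proves the claim.

By convexity, $L(0)-L(w)\le|\ell'(0)|\,\|u\|_1/n\le Ca$. So (15) implies $\|w\|\le Ca$, and
$$a=Rw_1+w_p/S\le R\sigma+Ca/S .$$
For $S\ge2C$ this gives $M(w)\le2R$, a contradiction. ∎
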